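\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\mQ}{\mathcal Q}
\newcommand{\mB}{\mathcal B}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\title{Benders' Decomposition Is Polynomial with Four First-Stage Variables and Exponential with Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the fixed dimensions in which classical Benders' decomposition with a mixed-integer master problem is a polynomial algorithm. If the first stage has at most four variables, recourse is relatively complete, and ties in the master problem are broken lexicographically, then the number of iterations is polynomial in the bit length of the cuts. This holds for any number of scenarios, for convex and distributionally robust recourse, and for inexact subproblem solutions. With five first-stage variables, one of them binary, we construct mixed-integer linear programs of size polynomial in $b$ that require more than $2^b$ iterations. In each of these iterations both the master solution and the cut are unique. The construction also shows that the polishing step of a projection cutting-plane algorithm can save exponentially many iterations, although it does not make that algorithm polynomial in fixed dimension.
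\end{abstract}

\section{Introduction}
This paper concerns two-stage problems of the form
\begin{equation}\label{TS}
\min\; f(x):=c^\top x+\mQ(x)\quad\text{s.t.}\quad x\in S:=X\cap(\Z^{n_1}\times\R^{n_2}),\tag{TS}
\end{equation}
where $X$ is a rational polytope, $S$ is non-empty, and the recourse function $\mQ$ is finite on $S$. We write $n=n_1+n_2$. The main example is
\begin{equation}\label{DR}
\mQ(x)=\max_{P\in\mathcal P}\ \sum_{\omega\in\Omega}P^\omega\mQ(x,\omega),
\end{equation}
where $\Omega$ is a finite set of scenarios, $\mathcal P$ is a compact set of distributions, and $\mQ(x,\omega)$ is the value of a second-stage program. If $\mathcal P$ is a rational polytope and each second stage is a rational linear program with $x$ in its right-hand side, we call \eqref{TS} a \emph{two-stage linear instance}.

Benders' decomposition minimizes a piecewise-linear lower model of $f$ over $S$, adds one cut at the minimizer, and repeats. Luo, Dey and Mehrotra \cite{LDS} prove finite convergence of algorithms of this type for mixed-integer convex programs and their distributionally robust two-stage versions. Their proofs rest on compactness, or on the fact that a first-stage solution cannot recur before termination. For general integer variables, the latter argument gives a bound that is exponential in the input size even when $n=1$. Yet mixed-integer linear programs with a fixed number of integer variables are solvable in polynomial time \cite{Lenstra}.

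We ask whether Benders' decomposition itself is polynomial for fixed $n$. For first stages with at least one integer variable, the answer is yes if $n\le4$ and no if $n\ge5$. We use the following assumptions, in which $\epsilon\ge0$ is the stopping tolerance.

\begin{assumption}\label{A1}
An affine function $\ell_0$ with $\ell_0\le f$ on $S$ is given. For any $\hat x\in S$, an oracle returns a number $u\ge f(\hat x)$ and an affine function $\ell$ such that $\ell\le f$ on $S$ and $u-\ell(\hat x)\le\epsilon/2$.
\end{assumption}

\begin{assumption}\label{A2}
The coefficients of $\ell_0$, the coefficients of the inequalities defining $X$, and all numbers returned by the oracle are rational. Their numerators and denominators have at most $L$ bits, where $L\ge2$.
\end{assumption}

\subsection{Justification of assumptions}\label{sec:just}
For a two-stage linear instance, take a basic optimal dual solution in each scenario, and aggregate the scenario cuts with a worst-case vertex of $\mathcal P$. Take $\ell_0=c^\top x+\theta_0$, where $\theta_0$ is a given lower bound on $\mQ$. Both assumptions then hold with $\epsilon=0$ and with $L$ polynomial in the input size.

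For convex recourse, suppose that a solver provides an upper bound and a valid cut that differ by at most $\epsilon/4$ at $\hat x$, where $0<\epsilon\le1$. Let $M\ge2$ bound the magnitudes of these data and of the points of $X$. Rounding the slope, lowering the constant term and rounding the upper bound upward gives an oracle as in Assumption~\ref{A1} whose output has $O(\log(M/\epsilon))$ bits.

Finiteness of $\mQ$ on $S$ is the usual assumption of relatively complete recourse, so feasibility cuts do not arise. Our upper bound also uses lexicographic tie-breaking, which is vacuous when master solutions are unique. Remark~\ref{rem:ties} shows that some tie-breaking rule is necessary.

\subsection{Literature review}
Table~\ref{tab} places our results among the iteration bounds known to us.

\begin{table}[ht]
\centering\small
\caption{Iteration counts of methods that query a minimizer of the current model.}\label{tab}
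\begin{tabular}{llll}
\toprule
Literature & Method & Dimension & Number of iterations\\
\midrule
\cite{Geoffrion,DG,FL} & Benders, outer approximation & any & $O(\text{integer assignments})$\\
\cite{LDS,TK} & cutting planes with polishing & any & finite\\
\cite{Lan,ZS,Leclere} & nested decomposition & fixed & polynomial in $1/\epsilon$\\
\cite{Nesterov,HBO} & Kelley, outer approximation & growing & exponential in $n$\\
This paper & Benders & $n\le4$ & polynomial in $L$\\
This paper & Benders & $n=5$ & $2^b$ at size $b^{O(1)}$\\
\bottomrule
\end{tabular}
\end{table}

The decomposition algorithm is due to Benders \cite{Benders}. It was adapted to stochastic programs by Van Slyke and Wets \cite{VSW} and to convex subproblems by Geoffrion \cite{Geoffrion}. It is closely related to Kelley's method \cite{Kelley}, the extended cutting-plane method \cite{WP}, and outer approximation \cite{DG,FL}. Luo, Dey and Mehrotra \cite{LDS} combine projection cuts with a \emph{polishing step}, which fixes the integer variables and solves the remaining convex program. They ask when finite convergence can be proved without that step. Section~\ref{sec:polish} treats a quantitative counterpart of their question. Tamm and Kronqvist \cite{TK} recently proved finite convergence of an outer-approximation variant under weaker constraint qualifications, without an iteration bound.

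The lower bounds known to us use a growing dimension. They include Nemirovski's example for Kelley's method \cite[Section 3.3.2]{Nesterov} and the binary example of Hijazi, Bonami and Ouorou \cite{HBO}. Upper bounds for nested decomposition \cite{Lan,ZS,Leclere} grow like a power of $1/\epsilon$, or like the number of states, so they are not polynomial in the bit length. The fixed-dimension results of Basu et al.\ \cite{BCDJ} concern disjunctive cuts, which enforce integrality. In our setting the master problem enforces integrality, and the cuts approximate the objective.

Other algorithms do solve integer convex problems in polynomial time in fixed dimension \cite{GLS,OWW}. These algorithms, like the centerpoint method of \cite{BO}, query central points of a localization set or branch along a thin direction. Benders' decomposition does neither. To our knowledge, neither a polynomial bound for it in dimensions two to four with general integer variables, nor a fixed-dimension lower bound with unique master solutions, has been published.

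Our proofs borrow several classical tools: the theorems of Doignon \cite{Doignon} and John \cite{John}, the determinant exchange used for barycentric spanners \cite{AK}, and McCormick's linearization \cite{McCormick}. The last step of Lemma~\ref{lem:count} resembles the analysis of the discrete Newton method \cite{Radzik}. The lower bound is in the tradition of Klee and Minty \cite{KM}.

\subsection{Contributions of this paper}
\begin{itemize}
\item For $n\le4$, Benders' decomposition stops after $L^{O(1)}$ iterations, whichever cuts the oracle returns (Theorem~\ref{thm:upper}).
\item For $n=5$, it needs more than $6\cdot2^b$ iterations on an explicit two-stage linear instance of size polynomial in $b$ (Theorem~\ref{thm:lower}). This is true under every tie-breaking rule and every rule for choosing among optimal dual solutions, including that of Magnanti and Wong \cite{MW}.
\item Together these give the exact dimension threshold for every first stage with an integer variable (Corollary~\ref{cor:threshold}).
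\item The projection algorithm of \cite{LDS} can need exponentially many iterations with five integer variables. With a single binary variable, removing its polishing step can raise the iteration count from at most three to more than $6\cdot2^b$ (Corollary~\ref{cor:polish}).
\end{itemize}

\noindent\textbf{Notations and definitions.} The strict lexicographic order is denoted by $\prec$. An \emph{interval} is a possibly empty set of consecutive iteration indices. A \emph{symmetric set} is a non-empty compact convex set $D$ with $D=-D$. All constants in $O(\cdot)$ are absolute. Auxiliary symbols introduced in Sections~\ref{sec:upper} and~\ref{sec:lower} are independent of each other.

\section{A Polynomial Bound for at Most Four First-Stage Variables}\label{sec:upper}

\subsection{The algorithm}
Algorithm~\ref{alg} is the single-cut form of Benders' decomposition, with the first-stage cost included in the cuts. Its master problem at iteration $k$ is
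\begin{equation}\label{MS}
\min\;\eta\quad\text{s.t.}\quad x\in S,\qquad \eta\ge\ell_i(x)\quad\forall\,0\le i<k.\tag{MS-$k$}
\end{equation}
Since the master problem is a relaxation, the returned point is $\epsilon$-optimal.

\begin{algorithm}[ht]
\caption{Benders' decomposition for \eqref{TS}.}\label{alg}
\begin{algorithmic}[1]
\For{$k=1,2,\dots$}
\State Let $v_k=(t_k,x_k)$ be the lexicographically smallest optimal solution $(\eta,x)$ of \eqref{MS}.
\State Call the oracle at $x_k$ to obtain $u_k$ and $\ell_k$.
\State Set $\Delta_k=\min_{j\le k}u_j-t_k$. If $\Delta_k\le\epsilon$, return an $x_j$ with the smallest $u_j$.
\EndFor
\end{algorithmic}
\end{algorithm}

The idea of the analysis is as follows. The optimality of each master solution is certified by at most 16 cuts. In any long interval, we combine one earlier iterate with several later ones to obtain a feasible \emph{test point}. Every certificate in a long subinterval must exclude this point, but few cuts generated in that subinterval can do so. After removing those few iterations, we obtain a subinterval whose certificates all use an older cut. This can be repeated at most 16 times.

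\subsection{Convergence analysis}
Let $n\le4$. By adding variables fixed at zero, we may assume $n=4$. Suppose the algorithm does not stop in iterations $1,\dots,\bar k$. All iterates considered below belong to this range.

Each $v_k$ has $O(L)$ bits. Indeed, its integer coordinates are bounded by $2^{O(L)}$, and once they are fixed, $v_k$ is a vertex of a polyhedron of dimension at most five. Let $d$ be a common denominator of the coordinates of $x_1,\dots,x_{\bar k}$, and put $\Lambda=\Z^{n_1}\times d^{-1}\Z^{n_2}$. Then $x_k\in X\cap\Lambda\subseteq S$. No estimate will depend on $d$.

Doignon's theorem \cite{Doignon} states that if finitely many convex subsets of $\R^n$ have no common point in a full-rank lattice, then some $2^n$ or fewer of them have no such point.

\begin{lemma}\label{lem:basis}
For each $m$ there is a set $\mB_m\subseteq\{0,\dots,m-1\}$ with $|\mB_m|\le16$ and the following property. Let $a\ge1$, and let $(\tau,z)$ be a convex combination of points $v_j$ with $j\ge a$. If $z\in\Lambda$ and $(\tau,z)\prec v_m$, then $\ell_i(z)\ge t_m$ for some $i\in\mB_m$ with $i\ge a$.
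\end{lemma}
\begin{proof}
The sets $C_i=\{x\in X:(\ell_i(x),x)\prec v_m\}$, $0\le i<m$, are convex. By the choice of $v_m$, they have no common point in $\Lambda$. Let $\mB_m$ index a subfamily given by Doignon's theorem. Then $z\notin C_i$ for some $i\in\mB_m$, which implies $\ell_i(z)\ge t_m$. If $i<a$, then $\ell_i(x_j)\le t_j$ for all $j\ge a$. This gives $\ell_i(z)\le\tau$ and hence $z\in C_i$, a contradiction.
\end{proof}

The gaps $\Delta_k$ are positive and non-increasing, and they have $O(L)$ bits. They therefore divide the iterations into $O(L)$ \emph{phases}, which are the maximal intervals on which $\Delta<\Delta_k\le2\Delta$ for some integer power of two $\Delta$. Fix a phase with last index $e$. For $k$ in this phase,
\[
0\le t_e-t_k\le\Delta_k-\Delta_e<\Delta,\qquad u_k-t_e\ge\Delta_e>\max\{\Delta,\epsilon\}.
\]
Subtract $t_e$ from all objective values and cuts, and divide them by $\Delta$. The data still have $O(L)$ bits. By Assumption~\ref{A1}, all $j,k$ in the phase now satisfy
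\begin{equation}\label{norm}
-1\le t_k\le0,\qquad u_k>1,\qquad \ell_k(x_k)\ge\frac{u_k}2,\qquad \ell_j(x_k)\le u_k,\qquad \ell_j(x_k)\le0\ \text{ if }j<k.
\end{equation}

Put two indices $j,k$ of the phase in the same \emph{class} if
\[
x_j-x_k\in100\Lambda\quad\text{and}\quad\lfloor\log_2u_j\rfloor=\lfloor\log_2u_k\rfloor.
\]
There are $O(L)$ classes. Each class $h$ has a scale $\gamma_h\ge1$ with $\gamma_h\le u_k<2\gamma_h$ for $k\in h$. We repeatedly use the fact that deleting $r$ indices from an interval $I$ leaves a subinterval $I'$ with $|I'|+1\ge(|I|+1)/(r+1)$.

\begin{lemma}\label{lem:stable}
Let $I$ be an interval in the phase. There are a subinterval $J$ with $|J|+1\ge(|I|+1)/O(L^4)$, and a set $F\subseteq I$ of indices later than those of $J$, such that every class $h$ meeting $J$ has the following properties.
\begin{enumerate}
\item[(i)] There is an index $a_h\in h\cap I$ such that $\frac1{100}v_{a_h}+\frac{99}{100}v\prec v_m$ for all $m\in J$ and all $v\in\conv\{v_j:j\in F\}$.
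\item[(ii)] The class $h$ meets $F$, and $x_i-x_j\in16K_h$ for all $i,j\in h\cap J$, where
\[K_h=\conv\{x_i-x_j:i,j\in h\cap F\}.\]
\end{enumerate}
\end{lemma}
\begin{proof}
The sequence $v_k$ is strictly increasing in the lexicographic order, because the feasible sets of the master problems are nested and $\ell_k(x_k)>t_k$. For each class $h$ meeting $I$, let $a_h$ be its first index in $I$. For $m>a_h$, let $r(m)$ be the first coordinate in which $v_m$ differs from $v_{a_h}$, and let $\rho(m)>0$ be the difference in that coordinate. The function $r$ is non-increasing, and $\rho$ is non-decreasing while $r$ is constant. Hence the pair $(r(m),\lfloor\log_{1.01}\rho(m)\rfloor)$ changes $O(L)$ times. For every class, delete $a_h$ and the indices at which this pair changes. This deletes $O(L^2)$ indices. Let $I^\circ$ be a longest remaining interval.

If $h$ meets $I^\circ$, then $a_h$ precedes $I^\circ$. On $I^\circ$ the coordinate $r$ is constant, and $\rho_0\le\rho<1.01\rho_0$ for some $\rho_0>0$. Let $m\in I^\circ$ and $v\in\conv\{v_j:j\in I^\circ\}$. The point $\frac1{100}v_{a_h}+\frac{99}{100}v$ agrees with $v_m$ before coordinate $r$. In coordinate $r$ it exceeds $v_{a_h}$ by less than $0.99\cdot1.01\rho_0<\rho(m)$. Thus (i) holds for any $J,F\subseteq I^\circ$.

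Next, let $e_h$ be the last index of $h\cap I^\circ$, and delete it. Scan the other indices $m\in h\cap I^\circ$ in decreasing order, maintaining a linearly independent list of vectors that is initially empty.
\begin{itemize}
\item If $x_m-x_{e_h}$ is outside the span of the list, append it and delete $m$.
\item If it is in the span and one of its coefficients exceeds 2 in absolute value, exchange it for the corresponding vector and delete $m$.
\end{itemize}
At most four vectors are appended. An exchange multiplies the Gram determinant of the list by more than 4, and this determinant always lies between $2^{-O(L)}$ and $2^{O(L)}$. Hence $O(L)$ indices are deleted per class, and $O(L^2)$ in all.

Let $J$ be a longest remaining subinterval of $I^\circ$, and let $F$ consist of all indices of $I^\circ$ after $J$. When $i\in h\cap J$ is scanned, the list comes from deleted indices later than $i$. These indices and $e_h$ belong to $F$. Therefore $x_i-x_{e_h}\in8K_h$, which gives (ii).
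\end{proof}

Fix such $I,J,F$ with $J\ne\emptyset$, and let $H$ be the set of classes meeting $J$. For non-empty $G\subseteq H$, let $F_G$ be the set of indices in $F$ whose class is in $G$, and define
\[
K_G=\conv\bigcup_{h\in G}K_h,\qquad V_G=\spn K_G,\qquad \gamma_G=\min_{h\in G}\gamma_h,\qquad D_G=K_G/\gamma_G.
\]
We write $D_h$ and $V_h$ when $G=\{h\}$. Each $D_G$ is a symmetric set, and $D_h\subseteq D_G$ for $h\in G$. The subspace $V_G$ is spanned by lattice vectors. So if $\dim V_G=3$, there is a linear form $y_G$ with kernel $V_G$ and $y_G(\Lambda)=\Z$.

\begin{definition}
The set $G$ is \emph{mixable} if either (a) the points $x_j$, $j\in F_G$, lie in one translate of $V_G$, or (b) $\dim V_G=3$ and two of the integers $y_G(x_j)$, $j\in F_G$, differ by at least 2.
\end{definition}

A single class is always mixable. The next lemma constructs the test point.

\begin{lemma}\label{lem:test}
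Let $G$ be mixable. There is a convex combination $(\tau,z)$ of the points $v_j$, $j\in I$, such that $z\in\Lambda$ and $(\tau,z)\prec v_m$ for all $m\in J$. Moreover, every $i\in J$ with $\ell_i(z)\ge-1$ satisfies
\begin{equation}\label{bounded}
|\nabla\ell_i^\top w|\le408\qquad\forall w\in D_G.
\end{equation}
\end{lemma}
\begin{proof}
Among the differences $x_j-x_{j'}$ with $j,j'\in h\cap F$ and $h\in G$, choose a basis $w_1,\dots,w_r$ of $V_G$ spanning a parallelepiped of maximum volume. Then $w_s\in100\Lambda$, and Cramer's rule gives $K_G\subseteq\sum_s[-1,1]w_s$.

Form a list of eleven indices from $F_G$, allowing repetitions, with separate entries for the following:
\begin{itemize}
\item the $2r\le8$ endpoints of the chosen differences;
\item an index $j_0$ in a class $h_0\in G$ with $\gamma_{h_0}=\gamma_G$;
\item in case (b), a minimizer and a maximizer of $y_G(x_j)$ over $F_G$.
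\end{itemize}
We first assign convex weights of at least $1/33$ to the entries, so that the resulting combination $z'$ of the $x_j$ lies in $\Lambda+V_G$. In case (a), equal weights work. In case (b), the range of $y_G$ on these points has integer endpoints and length at least 2, so its closed middle third contains an integer. Give each entry weight $1/33$. The remaining weight $2/3$ can be divided between the minimizer and the maximizer so that $y_G(z')$ is that integer.

Write $z'=z_0+\sum_s\beta_sw_s/100$ with $z_0\in\Lambda$, and round each $\beta_s$ to a nearest integer. This moves weight at most $1/200$ between the endpoints of $w_s$. The result is a lattice point whose eleven weights all exceed $1/50$. Finally, move weight $1/100$ from $j_0$ to $a_{h_0}$, and let $(\tau,z)$ be the corresponding combination of the $v_j$. These two indices are in the same class, so $z\in\Lambda$. Lemma~\ref{lem:stable}(i) gives $(\tau,z)\prec v_m$ for $m\in J$.

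Let $i\in J$ satisfy $\ell_i(z)\ge-1$. By \eqref{norm}, $\ell_i(x_{a_{h_0}})\le2\gamma_G$, and $\ell_i(x_j)\le0$ for every listed $j$. Each listed entry has weight at least $1/100$, so
\[
-1\le\ell_i(z)\le\frac{2\gamma_G+\ell_i(x_j)}{100}.
\]
Thus $-102\gamma_G\le\ell_i(x_j)\le0$ for every listed $j$. It follows that $|\nabla\ell_i^\top w_s|\le102\gamma_G$ for each $s$, which gives \eqref{bounded}.
\end{proof}

\begin{definition}
A symmetric set $D$ \emph{dominates} a symmetric set $D'$ if $\spn D'$ has a subspace $E$ of codimension at most one such that $D'\cap E\subseteq2D$.
\end{definition}

Every symmetric set dominates itself and all symmetric sets of dimension at most one. If it dominates $D'$, then it dominates every symmetric subset of $D'$. The next lemma is the step of the argument that fails in dimension five.

\begin{lemma}\label{lem:dominate}
There is a mixable $G\subseteq H$ such that $D_G$ dominates $D_h$ for every $h\in H$.
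\end{lemma}
\begin{proof}
If $H$ is mixable, take $G=H$. Otherwise $\dim V_H\le3$. If $\dim V_H\le2$, regard $H$ as one group. If $\dim V_H=3$, then $y_H(x_j)$ takes exactly two values on $F_H$ and is constant on each $h\cap F$. These values divide $H$ into two groups $H_0,H_1$.

Call a group $G$ \emph{planar} if $\dim V_G\le2$, and \emph{solid} otherwise. A solid group has $V_G=V_H$, so it is mixable by (a). All the subspaces involved lie in one three-dimensional space.

\emph{Case 1: every group is planar.} Enclose the subspace of each group in a plane of that three-dimensional space. There are at most two planes, so they contain a common line $E$. Choose $h$ for which the segment $D_h\cap E$ is longest. Every two-dimensional $D_{h'}$ has $E$ in its span, and $D_{h'}\cap E\subseteq D_h$. Take $G=\{h\}$.

\emph{Case 2: both groups are solid.} John's theorem \cite{John} gives centered ellipsoids $\mathcal E_s$ with $\mathcal E_s\subseteq D_{H_s}\subseteq\sqrt3\,\mathcal E_s$ for $s=0,1$. The difference of their quadratic forms has two non-negative or two non-positive eigenvalues. Hence there is a plane $E$ on which one ellipsoid contains the other, say $\mathcal E_1\cap E\subseteq\mathcal E_0$. Then $D_{H_1}\cap E\subseteq\sqrt3\,D_{H_0}$. Take $G=H_0$.

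\emph{Case 3: one group, say $H_0$, is solid, and $H_1$ is planar.} Choose a plane $E$ with $V_{H_1}\subseteq E\subseteq V_H$, and put $D^*=D_{H_0}\cap E$. We use the following observation. If $D,D'\subseteq E$ are symmetric and $D\not\subseteq D'$, then $D$ dominates $D'$. Indeed, we may assume $\dim D'=2$, and for $w\in D\setminus D'$ we have $D'\cap\R w\subseteq[-w,w]\subseteq D$.

If no $D_h$ with $h\in H_1$ contains $D^*$, the observation shows that $G=H_0$ works. Otherwise, among those that contain $D^*$, choose an inclusion-maximal one, $D_h$. It dominates $D_{H_0}$ by means of the plane $E$. For $h'\in H_1$, maximality gives either $D_{h'}=D_h$ or $D_h\not\subseteq D_{h'}$. Thus $G=\{h\}$ works.
\end{proof}

\begin{lemma}\label{lem:count}
If $D_G$ dominates $D_h$, then only $O(L)$ indices $i\in h\cap J$ satisfy \eqref{bounded}.
\end{lemma}
\begin{proof}
Fix $i_0\in h\cap J$, and put $w_i=(x_i-x_{i_0})/\gamma_h$. By Lemma~\ref{lem:stable}(ii), $w_i\in16D_h$. Let $g_i$ be the linear part of $\ell_i$, restricted to $V_h$. For $i<j$ in $h\cap J$, \eqref{norm} gives
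\[
g_i(w_j-w_i)\le-\tfrac12,\qquad g_j(w_i-w_j)\le\tfrac32.
\]
Give $V_h$ the norm with unit ball $D_h$, and let $E$ be the subspace in the definition of domination. Let $\varphi$ be a linear form of norm one on $V_h$ with kernel $E$, or let $\varphi=0$ if $E=V_h$. If $i$ satisfies \eqref{bounded}, then $g_i$ has norm at most 816 on $E$. By the Hahn--Banach theorem, $g_i=g_i'+\alpha_i\varphi$, where $g_i'$ has norm at most 816 on $V_h$.

Partition $16D_h$ into $O(1)$ pieces of diameter at most $1/(4\cdot816)$. Partition the indices satisfying \eqref{bounded} according to the piece containing $w_i$ and the sign of $\alpha_i$. Consider one part with at least two indices, and relabel them $1,\dots,r$ in increasing order. Replacing $\varphi$ by $-\varphi$ if necessary, assume $\alpha_i\le0$. With $\varphi_i=\varphi(w_i)$, we obtain
\[
|\alpha_i|(\varphi_j-\varphi_i)\ge\tfrac14,\qquad |\alpha_j|(\varphi_j-\varphi_i)\le2\qquad(i<j).
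\]
For $1<j<r$ these inequalities imply
\[
\varphi_{j+1}-\varphi_j\ge\frac1{4|\alpha_j|}\ge\frac{\varphi_j-\varphi_1}8.
\]
Consequently $1\ge\varphi_r-\varphi_1\ge(9/8)^{r-2}/(4|\alpha_1|)$. Since $|\alpha_1|\le816+\max_{D_h}|g_1|\le2^{O(L)}$, we conclude that $r=O(L)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $n_1+n_2\le4$. Then Algorithm~\ref{alg} returns an $\epsilon$-optimal solution of \eqref{TS} after $L^{O(1)}$ iterations. The case $\epsilon=0$ is included.
\end{theorem}
\begin{proof}
We claim that every interval $I$ in a phase has a subinterval $I'$ with $|I'|+1\ge(|I|+1)/O(L^6)$ such that
\begin{equation}\label{older}
\text{for every }m\in I'\text{ there is an }i\in\mB_m\text{ with }\min I\le i<\min I'.
\end{equation}
Take $J$ from Lemma~\ref{lem:stable}. If $J$ is empty, take $I'=\emptyset$. Otherwise take $G$ from Lemma~\ref{lem:dominate} and $(\tau,z)$ from Lemma~\ref{lem:test}. By Lemma~\ref{lem:count}, only $O(L^2)$ indices $i\in J$ have $\ell_i(z)\ge-1$. Delete them, and let $I'$ be a longest remaining subinterval of $J$. For $m\in I'$, Lemma~\ref{lem:basis} gives an $i\in\mB_m$ with $\min I\le i<m$ and $\ell_i(z)\ge t_m\ge-1$. This index is not in $I'$, which proves the claim.

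Let $I_0$ be a phase, and apply the claim repeatedly to obtain $I_0\supseteq I_1\supseteq\dots\supseteq I_{17}$. If $m\in I_{17}$, then \eqref{older} gives 17 distinct elements of $\mB_m$, which is impossible. Hence $I_{17}=\emptyset$ and $|I_0|=O(L^{102})$. There are $O(L)$ phases, so $\bar k=O(L^{103})$.
\end{proof}

\section{An Exponential Lower Bound for Five First-Stage Variables}\label{sec:lower}
In dimension five, two adjacent lattice hyperplanes can contain two planes with no common direction. A cut can then be prescribed independently on the two planes. We make the iterates alternate between them. The cuts generated in one plane are steep there and remove the current iterate. In the other plane they are gentle, and they determine where the next iterate will be.

\subsection{Construction of the cuts}
Fix $b\ge1$ and put $N=2^b$. Let $\nu(m)$ be the exponent of the largest power of two dividing $m$. Define
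\[
\Gamma=3(2N)^{b+1},\qquad A=2N^2\Gamma,\qquad \alpha_m=(2N)^{\nu(m)+1},\qquad W_m=A^{\nu(m)+1}\qquad(1\le m\le N+1).
\]
Thus $2N\le\alpha_m\le\Gamma/3$ and $A\le W_m\le A^{b+1}$. For $0\le k\le N$, let
\[
p_k=\sum_{m=1}^kW_m,\qquad q_k=\sum_{m=1}^k(2m-1)W_m,\qquad s_k(p,q)=q-q_k-2k(p-p_k).
\]
The points $(p_k,q_k)$ form a convex polygonal arc, and the line $s_k=0$ supports it at $(p_k,q_k)$. More precisely,
\begin{equation}\label{slack}
s_k(p_l,q_l)=\sum_{\min\{k,l\}<m\le\max\{k,l\}}|2m-1-2k|\,W_m.
\end{equation}

Put $R=q_N+2$. The first-stage vector is $x=(y,p^0,q^0,p^1,q^1)$, and
\[
X=\{x:\ 0\le y\le1,\quad 0\le p^0,q^0\le R(1-y),\quad 0\le p^1,q^1\le Ry\}.
\]
The variable $y$ is integer. Each of the other four may be declared integer or continuous. For $y\in\{0,1\}$, the corresponding slice of $X$ is a copy of $[0,R]^2$ with coordinates $(p,q)=(p^y,q^y)$. We call it \emph{square $y$}. Any two affine functions on the two squares have a unique common affine extension to $\R^5$, and this extension depends linearly on the pair.

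The run will consist of \emph{rounds} $r=2k+y$, where $0\le k<N$ and $y\in\{0,1\}$. Round $r$ has three iterations $i=0,1,2$, whose iterates $x_{r,i}$ are the points $(p_k,q_k+i)$ of square $y$. Set $\kappa_{2k}=\alpha_{k+1}$ and $\kappa_{2k+1}=1$, and define the increasing sequence
\begin{equation}\label{levels}
T_0=0,\qquad T_{r+1}=T_r+\kappa_rW_{k+1}-\Gamma\qquad(r=2k+y<2N).
\end{equation}
For $0\le r=2k+y\le2N$, the gentle functions are
\[
\phi_{r,0}=T_r+\kappa_rs_k+\frac{p-p_k}R,\qquad
\phi_{r,1}=T_r+\kappa_rs_k-\frac{p-p_k}R,\qquad
\phi_{r,2}=T_r-s_k.
\]
Let $M=T_{2N}+2N\Gamma R$, $U=12b^2MA^{b+1}$ and $U_i=4^{2-i}U$. For $r<2N$, put $(\sigma_{r,0},\sigma_{r,1},\sigma_{r,2})=(1,2,W_{k+1})$. The steep functions are
\[
\psi_{r,i}=T_r+\kappa_r\sigma_{r,i}+U_i\,\frac{\sigma_{r,i}-s_k}{\sigma_{r,i}-i}\qquad(i=0,1,2).
\]
The choice of $M$ ensures that $|\phi_{r,i}|\le M$ on $[0,R]^2$ and that $0\le T_r+\kappa_r\sigma_{r,i}\le M$.

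Let $\ell_{r,i}$ be the affine function that equals $\psi_{r,i}$ on square $y$ and $\phi_{r+1,i}$ on square $1-y$. The first-stage cost, which is also the initial cut, is
\[
\ell_0(x)=c^\top x=\Gamma y+p^0/R+\kappa_0q^0.
\]
It equals $\max_i\phi_{0,i}$ on square 0 and $\Gamma$ on square 1.

\subsection{Analysis of the master problems}
\begin{lemma}\label{lem:levels}
Let $0\le k<l<N$, $y\in\{0,1\}$ and $r=2k+y$. Then
\[T_r+\kappa_r\bigl(s_k(p_l,q_l)+2\bigr)+1\le T_{2l+y}.\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{proposition}\label{prop:master}
Let $0\le r<2N$ and $i\in\{0,1,2\}$. Consider the maximum of $\ell_0$ and all $\ell_{r',i'}$ with $(r',i')\prec(r,i)$. Its unique minimizer over the union of the two squares is $x_{r,i}$, and its minimum is $T_r+\kappa_ri$.
\end{proposition}
\begin{proof}
Write $r=2k+y$, and call this maximum the model. On square $y$, the model is at least each of $\phi_{r,0},\phi_{r,1},\phi_{r,2}$. These functions come from round $r-1$, or from $\ell_0$ if $r=0$. Where $s_k\ge i$, the model is therefore at least
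\[T_r+\kappa_rs_k+|p-p_k|/R,\]
which exceeds $T_r+\kappa_ri$ except at $x_{r,i}$. Where $s_k<i$, the model also exceeds $T_r+\kappa_ri$. For $i=0$ this follows from $\phi_{r,2}$, and for $i\ge1$ it follows from $\psi_{r,i-1}=T_r+\kappa_ri+U_{i-1}(i-s_k)$.

On the other square, the model is at least $T_r+\Gamma>T_r+2\kappa_r$. For $r=0$ this follows from $\ell_0$. For $r\ge1$, put $k'=\lfloor(r-1)/2\rfloor$. Use $\phi_{r-1,0}$ and $\phi_{r-1,1}$ where $s_{k'}\ge W_{k'+1}$, and use $\psi_{r-1,2}$ elsewhere. In both regions the model is at least $T_{r-1}+\kappa_{r-1}W_{k'+1}=T_r+\Gamma$.

It remains to show that no cut of the model exceeds $T_r+\kappa_ri$ at $x_{r,i}$. This is immediate for the three functions $\phi_{r,i'}$ and for $\psi_{r,i'}$ with $i'<i$. If $y=1$, then $\ell_0=\Gamma\le T_1$ on square $y$. Every other cut restricts on square $y$ to some $\phi_{r',i'}$ or $\psi_{r',i'}$ with $r'=2k'+y$ and $k'<k$. By \eqref{slack},
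\[
s_{k'}(p_k,q_k+i)=s_{k'}(p_k,q_k)+i\ge W_{k'+1}\ge\sigma_{r',i'}.
\]
Such a cut is therefore at most $T_{r'}+\kappa_{r'}(s_{k'}(p_k,q_k)+2)+1$ at $x_{r,i}$. By Lemma~\ref{lem:levels}, this is at most $T_r$.
\end{proof}

\subsection{A second-stage linear program of polynomial size}
We now generate all $6N$ cuts from one small linear program. Identify $l\in\{0,\dots,N-1\}$ with its vector $e(l)=(e_0,\dots,e_{b-1})$ of binary digits. Let $\Pi$ be the McCormick polytope, which consists of the points $\pi=(e,\zeta)$ satisfying
\[
e\in[0,1]^b,\qquad \max\{0,e_i+e_j-1\}\le\zeta_{ij}\le\min\{e_i,e_j\}\quad(j<i).
\]
For a multilinear polynomial $P$ of degree at most two in the digits, its \emph{linearization} $\widehat P(\pi)$ is obtained by replacing $e_ie_j$ with $\zeta_{ij}$. If $e_i$ or $e_j$ is binary, the constraints force $\zeta_{ij}=e_ie_j$. Hence linearization commutes with fixing digits.

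Put $l_{>j}=\sum_{i>j}2^ie_i$. The set $\{1,\dots,l\}$ is the disjoint union of the blocks $l_{>j}+\{1,\dots,2^j\}$ with $e_j=1$. Also $\nu(l_{>j}+m)=\nu(m)$ for $1\le m\le2^j$. It follows that
\begin{equation}\label{digits}
p_l=\sum_je_jp_{2^j},\qquad q_l=\sum_je_j\bigl(q_{2^j}+2l_{>j}\,p_{2^j}\bigr),\qquad T_{2l}=\sum_je_jT_{2^{j+1}}.
\end{equation}
In particular, the coefficients of $s_l$ have degree at most two in the digits of $l$.

\begin{lemma}\label{lem:mc}
Fix $0\le k<N$, and let $P_k(l)=s_l(p_k,q_k)$. Then $\widehat P_k(\pi)\ge\|e-e(k)\|_1$ for all $\pi=(e,\zeta)\in\Pi$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

Partition $\{0,\dots,N-1\}$ according to the value of $e_0$ and the position of the first zero, if any, among $e_1,\dots,e_{b-1}$. This gives $2b$ subcubes $Z$. Both $\nu(l+1)$ and $\nu(l+2)$ are constant on each of them, and hence so are $W_{l+1}$, $\alpha_{l+1}$ and $\alpha_{l+2}$. On $Z$, the differences $p_{l+1}-p_l$, $T_{2l+1}-T_{2l}$ and $T_{2l+2}-T_{2l}$ are therefore constant, and $q_{l+1}-q_l$ is affine in $l$. By \eqref{digits}, for fixed $Z,y,i$, the coefficients of $\ell_{2l+y,i}$ have degree at most two in the free digits of $l\in Z$.

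Let $\widehat\ell_{Z,y,i}(\pi;x)$ be the resulting linearization. It is affine in $\pi$ for fixed $x$, and affine in $x$ for fixed $\pi$. Let $\Pi_Z$ be the face of $\Pi$ on which the fixed digits of $Z$ take their prescribed values. Define
\begin{equation}\label{f}
f(x)=\max\Bigl\{\ell_0(x),\ \max_{Z,y,i}\ \max_{\pi\in\Pi_Z}\widehat\ell_{Z,y,i}(\pi;x)\Bigr\},\qquad \mQ(x)=f(x)-c^\top x.
\end{equation}

\begin{proposition}\label{prop:local}
The function $f$ coincides with $\ell_{r,i}$ on a neighborhood of $x_{r,i}$ in $\R^5$.
\end{proposition}
\begin{proof}
Let $r=2k+y$ and $v=\ell_{r,i}(x_{r,i})=T_r+\kappa_r\sigma_{r,i}+U_i$. We compare $v$ with each term of \eqref{f} at $x_{r,i}$. First, $\ell_0(x_{r,i})\le M<v$. Now consider a triple $(Z,y',i')$ and a point $\pi\in\Pi_Z$.

If $y'\ne y$, the term is the linearization of $l\mapsto\phi_{2l+y'+1,i'}(p_k,q_k+i)$, which is bounded by $M$ in absolute value on $Z$. Its constant, linear and quadratic coefficients are therefore bounded by $M$, $2M$ and $4M$, respectively. The term is at most $3b^2M<v$.

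If $y'=y$, the term equals
\[
\widehat C(\pi)+U_{i'}\,\frac{\sigma-i-\widehat P_k(\pi)}{\sigma-i'},
\]
where $\sigma=\sigma_{2l+y,i'}$ is constant on $Z$ and $C(l)=T_{2l+y}+\kappa_{2l+y}\sigma$. The function $C$ is affine in the free digits and takes values in $[0,M]$. Put $\delta=\|e-e(k)\|_1$, so that $\widehat P_k(\pi)\ge\delta\ge0$ by Lemma~\ref{lem:mc}. There are three cases.
\begin{itemize}
\item If $i'<i$, then $\sigma\le i$, so the term is at most $M<v$.
\item If $i'>i$, then $(\sigma-i)/(\sigma-i')\le3$, so the term is at most $M+\frac34U_i<v$.
\item If $i'=i$, then $\widehat C(\pi)\le T_r+\kappa_r\sigma_{r,i}+M\delta$. For $k\in Z$ this holds because the coefficients of $C$ are bounded by $M$. For $k\notin Z$ it holds because $\delta\ge1$. Since $U_i/(\sigma-i)\ge12M$, the term is at most $v-11M\delta$.
\end{itemize}
Thus a term reaches $v$ only when $y'=y$, $i'=i$ and $e=e(k)$, and in that case the term is $\ell_{r,i}$. Restricting $\pi$ to the vertices of the polytopes $\Pi_Z$ expresses $f$ as a finite maximum of affine functions. Only $\ell_{r,i}$ is active at $x_{r,i}$, which proves the result.
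\end{proof}

\begin{theorem}\label{thm:lower}
For every $b\ge1$ there is a two-stage linear instance with five first-stage variables, one scenario, and finite recourse on all of $\R^5$, with the following properties.
\begin{enumerate}
\item[(a)] It has $O(b^3)$ variables and constraints, and its coefficients have $O(b^3)$ bits.
\item[(b)] One first-stage variable is binary. Each of the other four may be declared integer or continuous.
\item[(c)] Start Benders' decomposition from the bound $\mQ\ge0$. In each of the first $6\cdot2^b$ iterations, the master problem has a unique optimal solution, all optimal dual solutions of the subproblem give the same cut, and the relative optimality gap exceeds $90\%$.
\end{enumerate}
\end{theorem}
\begin{proof}
Index the $12b$ triples $(Z,y,i)$ by $j$. Write the corresponding polytope as $\{\pi:G_j\pi\le g_j\}$ and the corresponding function as $a_{j0}(x)+a_j(x)^\top\pi$, where $a_{j0}$ and $a_j$ are affine. Linear programming duality turns \eqref{f} into
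\[
\begin{aligned}
\mQ(x)=\min_{\theta,\mu}\ &\theta\\
\text{s.t. }\ &\theta-g_j^\top\mu_j\ge a_{j0}(x)-c^\top x,\quad G_j^\top\mu_j=a_j(x)\qquad\forall j,\\
&\theta\ge0,\quad\mu_j\ge0\qquad\forall j.
\end{aligned}
\]
This program has a finite optimum for every $x$, and $x$ appears only on its right-hand side. Each block has $O(b^2)$ variables and constraints. Since $\log A=O(b^2)$, all coefficients have $O(b^3)$ bits. This proves (a).

Every optimal dual solution at $x_{r,i}$ yields an affine minorant of $f$ on $\R^5$ that is tight at $x_{r,i}$. By Proposition~\ref{prop:local}, this minorant is $\ell_{r,i}$. The points $x_{r,i}$ are integral, so Proposition~\ref{prop:master} applies under every choice allowed in (b). By induction, the first $6N$ master solutions are unique and are the points $x_{r,i}$, in order. Throughout these iterations the lower bound lies in $[0,M]$ and the upper bound is at least $U\ge12M$. This proves (b) and (c).
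\end{proof}

\begin{remark}\label{rem:ties}
With arbitrary tie-breaking, Theorem~\ref{thm:upper} would fail already for $n=2$. Take $X=[0,R]^2$ and $\ell_0=0$. Let $f(p,q)$ be the larger of $0$ and the maximum over $\Pi$ of the linearization of $l\mapsto1-s_l(p,q)$. By Lemma~\ref{lem:mc}, $f(p_k,q_k)=1$, and the cut at this point is $1-s_k$. By \eqref{slack}, this cut is negative at every other $(p_l,q_l)$. All unvisited points therefore remain optimal for the master problem, with value zero, and a solver may return all $2^b$ of them.
\end{remark}

\section{The Dimension Threshold and the Polishing Step}\label{sec:polish}
\begin{corollary}\label{cor:threshold}
Fix $n_1\ge1$ and $n_2\ge0$. Algorithm~\ref{alg}, with $\epsilon=0$ and the cuts of Section~\ref{sec:just}, solves all two-stage linear instances with these first-stage dimensions in polynomial time if and only if $n_1+n_2\le4$.
\end{corollary}
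\begin{proof}
If $n\le4$, Theorem~\ref{thm:upper} gives polynomially many iterations. Each requires polynomially many linear programs and at most five mixed-integer linear programs of fixed dimension. The latter are solvable in polynomial time \cite{Lenstra}. If $n\ge5$, use Theorem~\ref{thm:lower} and fix the additional variables at zero.
\end{proof}

We next consider the projection algorithm of \cite[Algorithm 1]{LDS}. It minimizes a linear function over the mixed-integer points of a compact convex set $\mathcal C$, subject to linear constraints that are kept in the master problem. Each iteration projects the master solution onto $\mathcal C$ and adds the supporting inequality normal to the projection direction. The polishing step then fixes the integer variables and solves the remaining convex program. If its value equals the master value, the algorithm stops. Otherwise it adds a supporting inequality of $\mathcal C$ that certifies the value of that convex program.

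With $f$ from \eqref{f} and $\lambda>0$, consider
\begin{equation}\label{MICP}
\begin{aligned}
&\min\ \eta\quad\text{s.t.}\quad x\in S,\quad\eta\ge\lambda\ell_0(x),\quad(x,\eta)\in\mathcal C,\\
&\mathcal C=\{(x,\eta):x\in[-1,R+1]^5,\ \lambda f(x)\le\eta\le1\}.
\end{aligned}
\end{equation}

\begin{corollary}\label{cor:polish}
There is a rational $\lambda>0$, of bit length polynomial in $b$, for which the projection algorithm behaves as follows on \eqref{MICP}.
\begin{enumerate}
\item[(a)] If all five coordinates of $x$ are integer, it takes more than $6\cdot2^b$ iterations, with or without polishing.
\item[(b)] If only $y$ is integer, it takes at most three iterations with polishing and more than $6\cdot2^b$ without it.
\end{enumerate}
\end{corollary}
\begin{proof}
The vertices of the polytopes $\Pi_Z$, and hence the affine pieces of $f$, have bit length polynomial in $b$. The neighborhoods in Proposition~\ref{prop:local} therefore contain balls of a common radius $2^{-b^{O(1)}}<1$. Let $t=T_r+\kappa_ri$. Projecting $(x_{r,i},\lambda t)$ onto the halfspace $\eta\ge\lambda\ell_{r,i}(x)$ changes $x$ by at most
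\[\lambda^2\,\|\nabla\ell_{r,i}\|\,\bigl(\ell_{r,i}(x_{r,i})-t\bigr).\]
Choose $\lambda=2^{-b^{O(1)}}$ so that all these changes are smaller than that radius, and so that $\lambda|f|<1$ on $[-1,R+1]^5$. The projected point then belongs to $\mathcal C$. Since the halfspace contains $\mathcal C$, this point is also the projection onto $\mathcal C$. The projection cut is thus $\eta\ge\lambda\ell_{r,i}(x)$, and Proposition~\ref{prop:master} gives both statements without polishing.

If all five coordinates are integer, polishing returns $(x_{r,i},\lambda f(x_{r,i}))$, whose value exceeds the master value. The only supporting inequality of $\mathcal C$ at this point is the cut just added. This proves (a).

Suppose only $y$ is integer. For either value of $y$, the linear constraints meet the interior of $\mathcal C$, so a certifying inequality exists. Once it has been added, every master solution with that value of $y$ has at least the polished value. Some value of $y$ recurs within three iterations. The lower and upper bounds then agree, which proves (b).
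\end{proof}

\section{Concluding Remarks}
When the master problem has an integer variable, classical Benders' decomposition is polynomial up to first-stage dimension four and in no higher dimension. Both halves of this result come from one geometric fact. In dimension four, two planes lying in parallel hyperplanes share a direction, along which the slopes of their cuts can be compared. In dimension five they need not share one, and each plane can steer the iterates in the other.

The exponent in the proof of Theorem~\ref{thm:upper} has not been optimized and is not meant as a practical estimate. Its true value remains to be determined. The upper bound covers one aggregated cut per iteration, and we do not know whether it extends to one cut per scenario. The lower bound has a single scenario and so applies to both variants. Purely continuous first stages of dimension at least five are outside the scope of these results.

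\appendix
\section{Omitted Proofs}\label{app}

\subsubsection*{Proof of Lemma~\ref{lem:levels}}
Put
\[\Sigma=T_{2l+y}-T_r-\kappa_rs_k(p_l,q_l)+2\Gamma(l-k).\]
Since $l-k\le N-1$ and $2\kappa_r+1\le2\Gamma$, it suffices to show that $\Sigma\ge2N\Gamma$.

Suppose $y=0$. By \eqref{slack} and \eqref{levels},
\[
\Sigma=\sum_{m=k+1}^l\beta_mW_m,\qquad \beta_m=\alpha_m+1-\alpha_{k+1}\bigl(2(m-k)-1\bigr).
\]
The function $\nu$ has a unique maximizer $m^*$ on $\{k+1,\dots,l\}$, because between two integers with the same value of $\nu$ lies one with a larger value. If $m^*=k+1$, then $\beta_{m^*}=1$. Otherwise $\alpha_{m^*}\ge2N\alpha_{k+1}$, and again $\beta_{m^*}\ge1$. For every other $m$ we have $\beta_m\ge-N\Gamma$ and $W_m\le W_{m^*}/A$. Therefore
\[
\Sigma\ge\frac{W_{m^*}}A\,(A-N^2\Gamma)\ge N^2\Gamma\ge2N\Gamma.
\]

Suppose $y=1$. Now $\kappa_r=1$, the terms in $W_{k+1}$ cancel, and
\[
\Sigma=\alpha_{l+1}W_{l+1}+\sum_{m=k+2}^l\bigl(\alpha_m+2-2(m-k)\bigr)W_m.
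\]
Every summand is non-negative because $\alpha_m\ge2N$. Hence $\Sigma\ge A\ge2N\Gamma$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:mc}}
Complementing digit $i$ replaces $e_i$ by $1-e_i$ and the product variable of each pair $\{i,j\}$ by $e_j$ minus that variable. This map preserves $\Pi$ and commutes with linearization. We may therefore use coordinates $(d,\zeta)$ in which $d_i=|e_i-e_i(k)|$. Since $P_k(k)=0$, the multilinear form of $P_k$ can be written as
\[
P_k=\sum_{i=0}^{b-1}d_i\Bigl(a_i+\sum_{j<i}a_{ij}d_j\Bigr).
\]
Fix $i$ and binary values $d_0,\dots,d_{i-1}$. Let $l$ have these lower coordinates, with $d_i=1$ and $d_j=0$ for $j>i$. Let $l'$ be obtained from $l$ by setting $d_i=0$. The expression in parentheses equals $P_k(l)-P_k(l')$.

The highest digit in which $l$ and $k$ differ is $i$. So the sum \eqref{slack} for $P_k(l)$ contains a term with $\nu(m)=i$, and $P_k(l)\ge A^{i+1}$. The integers $l'$ and $k$ agree in all digits from $i$ upward. So every term of the sum for $P_k(l')$ has $\nu(m)<i$, and $P_k(l')\le N^2A^i$. The difference is therefore at least 1.

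Minimizing over $d_0,\dots,d_{i-1}$ gives $a_i+\sum_{j<i}\min\{a_{ij},0\}\ge1$. Since $0\le\zeta_{ij}\le d_i$ on $\Pi$,
\[
\widehat P_k(\pi)=\sum_i\Bigl(a_id_i+\sum_{j<i}a_{ij}\zeta_{ij}\Bigr)\ge\sum_id_i=\|e-e(k)\|_1.
\]
This proves the lemma. \qed

\end{document}
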